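# Nearly minimax calibration of large-scale tests of general linear hypotheses under $2+\delta$ moments

Claude

*Autonomous unpublished manuscript*

**Abstract:** Large-scale multivariate regression calls for many tests of $q$ linear restrictions, each based on $n$ observations. We ask how accurately these tests can be calibrated. The errors are conditionally centered, with constant conditional covariance and bounded standardized moments of order $2+\delta$. The covariates are sub-Gaussian, and their number is at most $n$ divided by a fixed power of $\log n$. Among possibly randomized tests that attain the power of the chi-square test under Gaussian errors, we show that the minimax size error is $n^{-\delta}q^{-1/2}$, up to a power of $\log n$. For our test, the fraction of true nulls rejected at a fixed level differs from that level by at most $\kappa^{1/2}+n^{-\delta}$ in mean, again up to logarithms, where $\kappa$ is the average absolute error correlation. This holds for any number of responses. When $\delta\ge1$ or $q$ is bounded, it is optimal up to logarithms among such tests applied to each response separately. The construction replicates the Gaussian test by a discrete double stochastic integral and requires neither symmetry nor Cramér's condition.

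**Key words and phrases:** False discovery proportion; General linear hypotheses; Heavy tails; Higher-order accuracy; Minimax lower bound; Randomized test.

## 1. Introduction

In many genomic and text studies, the same $d$ covariates are used to explain a large number $p$ of responses. A hypothesis made of $q$ linear restrictions is tested for each response. If $p_0$ hypotheses are true and each is tested at level $\alpha$, the number of false discoveries is approximated by $\alpha p_0$. This requires accurate individual tests and a stable count of false rejections. Heavy tails and skewness threaten both.

Song, Zhou and Zhou (2023) addressed this problem with Wald statistics built from adaptive Huber regression. They assume $2+\delta$ error moments, with $0<\delta\le2$, and an average absolute off-diagonal error correlation of order $p^{-\kappa_1}$. At a fixed threshold, and with known covariances, they report that the false discovery proportion (FDP) is approximated with error

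$$
O_{\mathbb P}\Big[p^{-\kappa_1}q^{1/2}+q^{7/4}n^{-1/2}+q\Big\{\frac{\log(np)+d}{n}\Big\}^{\delta/(2+\delta)}\Big].\tag{1.1}
$$

They interpret the powers of $q$ as a measure of the difficulty of the testing problem. It is natural to ask which parts of (1.1) are unavoidable. Some power requirement is needed, since a test that ignores the data can be exact. We call a test *efficient* if it asymptotically attains the power of the chi-square test when the errors are Gaussian.

We obtain three results, under the conditions of Section 3. They cover every $\delta>0$ and allow $q$ and $d$ to be as large as $n$ divided by a power of $\log n$. The upper bounds below omit powers of $\log n$.

First, the minimax size error of efficient tests is $n^{-\delta}q^{-1/2}$. For bounded $q$, this is the square of the remainder $n^{-\delta/2}$ in Edgeworth expansions under the same moments. Four moments thus give accuracy $n^{-2}$, and the attainable accuracy improves as $q$ grows.

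Second, under the correlation condition above and with $p_0$ of order $p$, our test replaces (1.1) by $p^{-\min(\kappa_1,1)/2}+n^{-\delta}$ at any fixed level. Neither $q$ nor $\log p$ appears. When $\delta\ge1$ or $q$ is bounded, no efficient test applied separately to the responses has a smaller worst-case order of mean error for the fraction of rejected nulls.

Third, zero correlation is strictly weaker than independence for this purpose. If the errors are independent of each other and of the design, our bound is $p_0^{-1/2}+n^{-\delta}q^{-1/2}$. If they are independent of the design but merely uncorrelated, and $\delta\ge1$, an error of order $n^{-\delta}$ remains for every $q$ and every $p$.

Section 2 constructs the test and discusses earlier work. Section 3 gives its guarantees, and Section 4 gives the lower bounds. Section 5 lists limitations and open cases. The proofs are in the Supplementary Materials below.

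## 2. Model and Methodology

We use $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\langle\cdot,\cdot\rangle$ for the Euclidean and Frobenius inner products. The standard normal distribution function is $\Phi$, and $\gamma\sim N(0,I_q)$. Let $\chi_q^2(\lambda)$ be a noncentral chi-square variable, and let $z_\alpha$ be the upper $\alpha$-quantile of $\chi^2_q$. Put $\ell=\log n$.

The observations follow

$$
Y_{ij}=Z_i^{\mathrm T}\theta_j+\epsilon_{ij},\qquad i=1,\ldots,n,\quad j=1,\ldots,p,
$$

where $Z_i\in\mathbb R^{d+1}$ includes the intercept and the rows $(Z_i,\epsilon_{i1},\ldots,\epsilon_{ip})$ are i.i.d. The design matrix is $\mathbf Z$. For a given $q\times(d+1)$ matrix $\mathbf C$ of rank $q$, we test

$$
H_{0j}:\mathbf C\theta_j=c_{0j}\quad\text{versus}\quad H_{1j}:\mathbf C\theta_j\ne c_{0j}.
$$

All dimensions and laws may depend on $n$. Each response is treated separately, so we drop $j$ in the construction.

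### 2.1 Block statistics for general linear hypotheses

Set $J=\lceil\ell\rceil$, $N=\lceil\ell^{a}\rceil$ and $m=\lfloor n/(N+J^2)\rfloor$, where $a\ge3$ is a sufficiently large absolute constant. Form $J^2$ pilot blocks and $N$ main blocks of $m$ rows each. In block $b$, compute the Gram matrix $G_b=m^{-1}\sum_iZ_iZ_i^{\mathrm T}$, the least squares estimate $\widehat\theta_b$, and the mean squared residual $s_b^2$, with divisor $m$.

Let $G_0$ be the Gram matrix of the first pilot block, and let $\widehat\sigma^2$ be a median of the pilot values $s_b^2$. A main block is *retained* if $G_b\succeq G_0/2$ and $s_b^2\le4\widehat\sigma^2$. For $b=1,\ldots,N$, define

$$
\xi_b=(m/N)^{1/2}\,\widehat\sigma^{-1}\,\Omega(\mathbf C\widehat\theta_b-c_0)\,\mathbb I(b\text{ is retained}),\qquad \Omega=(\mathbf CG_0^{-1}\mathbf C^{\mathrm T})^{-1/2}.
$$

If $G_0$ is singular or $\widehat\sigma=0$, set every $\xi_b=0$. Starting from $S_0=0$ and $Q_0=0$, put

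$$
S_b=S_{b-1}+\xi_b,\quad Q_b=Q_{b-1}+\frac{2\langle S_{b-1},\xi_b\rangle}{\sqrt q},\quad \rho_b=\frac{\|S_b\|^2}{q},\quad \omega_b=\Big(\frac bN,Q_b,\rho_b\Big).\tag{2.1}
$$

Under the null, $Q_N$ is approximately distributed as $Q^\circ=(\chi_q^2-q)/\sqrt q$. This approximation is crude, and the next step corrects it.

### 2.2 A bilinear calibration

For $k=1,\ldots,J-1$, let $g_k(x)=\Phi\{J(x-x_k)\}$, with $x_k$ chosen so that $\mathbb Eg_k(Q^\circ)=k/J$. These functions increase with $k$. On $[0,1]\times\mathbb R\times[0,\infty)$, define

$$
U_k(t,x,\rho)=\mathbb E\,g_k\Big(x+2\sqrt{\rho(1-t)}\,\gamma_1+(1-t)\frac{\|\gamma\|^2-q}{\sqrt q}\Big).\tag{2.2}
$$

With $D=\partial_x+q^{-1/2}\partial_\rho$, set

$$
\begin{aligned}
H_{kb}&=DU_k(\omega_{b-1})\,I_q+\frac2{\sqrt q}\,D^2U_k(\omega_{b-1})\,S_{b-1}S_{b-1}^{\mathrm T},\\
M_k&=\frac kJ+\frac2{\sqrt q}\sum_{1\le b<b'\le N}\xi_{b'}^{\mathrm T}H_{kb}\,\xi_b.
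\end{aligned}\tag{2.3}
$$

To motivate (2.3), think of $S$ as a Brownian motion. Itô's formula expresses $g_k(Q_N)-k/J$ as a stochastic integral with integrand proportional to $(DU_k)S$. This integrand is itself a martingale started at zero, so the formula can be applied again. The sum in (2.3) discretizes the resulting double integral. Each of its terms is bilinear in two independent blocks, so the bias from discarding blocks enters only through its square.

If $\max_k|M_k-g_k(Q_N)|\le1/(2J^2)$, put $\widetilde M_k=M_k$ for all $k$. Otherwise put $\widetilde M_k=g_k(Q_N)$. Let $\widetilde M_0=0$ and $\widetilde M_J=1$. Draw the $p$-value $P$ from the density that equals

$$
(J-1)(\widetilde M_k-\widetilde M_{k-1})+1/J\quad\text{on }\big((k-1)/J,\,k/J\big],\qquad k=1,\ldots,J.\tag{2.4}
$$

This function is nonnegative and integrates to one. Given the data, the draws $P_1,\ldots,P_p$ are independent. We reject $H_{0j}$ when $P_j\le\alpha$. The procedure uses neither $\delta$ nor $p$.

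### 2.3 Related works

The problem comes from Song, Zhou and Zhou (2023), who extended the robust mean tests of Fan et al. (2019). Liu and Shao (2014) studied normal and bootstrap calibration for false discovery rate control. Azriel and Schwartzman (2015) described how correlations govern empirical distributions in the Gaussian case. For a single regression, Steinberger (2016) and Anatolyev and Sølvsten (2023) proved asymptotic validity of tests of many restrictions. Xia et al. (2026) bounded the size error of the $F$-test through Wasserstein distances.

Accuracy $n^{-2}$ is classical in fixed dimension, under smoothness and higher moment conditions (Hall, 1988; DiCiccio, Hall and Romano, 1991). Hall and Jing (1995) considered uniform bounds on coverage error. The closest quantitative results that we know are those of Das (2026) for self-normalized sums. In fixed dimension and under Cramér conditions, that paper obtains the sharp Edgeworth remainder $n^{-\delta/2}$. It reaches bootstrap accuracy $n^{-2}$, up to logarithms, with six moments, and it gives lower bounds for specific bootstrap rules. Our test reaches $n^{-2}$, up to logarithms, with four moments and no smoothness. Our lower bounds apply to all efficient tests.

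Several ingredients are borrowed. Replicating a Gaussian payoff by a martingale underlies the game-theoretic central limit theorem of Shafer and Vovk (2001). Valid and efficient inference for bounded means was developed by Romano and Wolf (2000) and, through betting, by Martinez-Taboada and Ramdas (2026). Diagonal terms are deleted as in Chen and Qin (2010), and $\widehat\sigma$ uses the standard median-of-means device. Rare outliers as an obstacle to inference on means go back to Bahadur and Savage (1956); see also Hoeffding (1977). What we add is a twofold replication that is uniform in $q$, its use under a condition on correlations alone, and the corresponding lower bounds.

## 3. Statistical Guarantees

Fix $\delta>0$ and constants $K,A_0<\infty$.

**Condition 1.** For all $j,j'$: (i) $\mathbb E(\epsilon_{1j}\mid Z_1)=0$; (ii) $\mathbb E(\epsilon_{1j}\epsilon_{1j'}\mid Z_1)=\sigma_j\sigma_{j'}r_{jj'}$, with $\sigma_j>0$ and $r_{jj}=1$; and (iii) $\mathbb E|\epsilon_{1j}/\sigma_j|^{2+\delta}\le K$.

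**Condition 2.** The matrix $\Sigma_Z=\mathbb EZ_1Z_1^{\mathrm T}$ is invertible, and $\mathbb P(|\langle u,\Sigma_Z^{-1/2}Z_1\rangle|\ge A_0t)\le2e^{-t^2}$ for all unit vectors $u$ and all $t\ge0$.

Parts (i) and (ii) of Condition 1 hold for centered, nondegenerate errors that are independent of the design. They also allow the shape of the error law to vary with the covariates.

### 3.1 Calibration of a single test

The basis of our analysis is that (2.3) tracks its target with very high probability.

**Proposition 1.** *Assume Conditions 1 and 2, $d+1\le n/N^4$, and $H_{0j}$. There is an absolute constant $c$, not depending on $a$, such that, for every fixed $r>0$,*

$$
\mathbb P\Big\{\max_k|M_k-g_k(Q_N)|>\ell^{c}N^{-1/2}\Big\}=O(n^{-r}).
$$

For large $a$, the fallback choice of $\widetilde M_k$ is therefore almost never used under the null. Define the noncentrality

$$
\lambda_j=n\sigma_j^{-2}(\mathbf C\theta_j-c_{0j})^{\mathrm T}(\mathbf C\Sigma_Z^{-1}\mathbf C^{\mathrm T})^{-1}(\mathbf C\theta_j-c_{0j}).
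$$

In the next two theorems, $C_\delta$ depends only on $\delta$, and $n\ge n_0(\delta,K,A_0)$.

**Theorem 1.** *Assume Conditions 1 and 2 and $d+1\le n/N^4$.*

*(i) Under $H_{0j}$, the total variation distance between the law of $P_j$ and the uniform law is at most $\ell^{C_\delta}n^{-\delta}q^{-1/2}$.*

*(ii) For fixed $\alpha\in(0,1)$, we have $\mathbb P(P_j\le\alpha)-\mathbb P\{\chi_q^2(\lambda_j)>z_\alpha\}\to0$, uniformly over $\theta_j$ and the laws satisfying the conditions.*

### 3.2 Approximation of FDP

Let $\mathcal H_0$ be the set of true nulls, with $p_0=|\mathcal H_0|\ge1$. Write $V$ for the number of false rejections and $R$ for the number of rejections. Put

$$
\kappa=p_0^{-2}\sum_{j,j'\in\mathcal H_0}|r_{jj'}|.
$$

The diagonal is included, so $\kappa\ge1/p_0$.

**Theorem 2.** *Under the assumptions of Theorem 1, the following hold for every $p$ and every $\alpha\in(0,1)$.*

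*(i) $\mathbb E|V/p_0-\alpha|\le\ell^{C_\delta}(\kappa^{1/2}+n^{-\delta})$.*

*(ii) If $Z_1,\epsilon_{11},\ldots,\epsilon_{1p}$ are mutually independent, then $\mathbb E|V/p_0-\alpha|\le p_0^{-1/2}+\ell^{C_\delta}n^{-\delta}q^{-1/2}$.*

Let $\mathrm{FDP}=V/(R\vee1)$ and $\mathrm{AFDP}=\alpha p_0/(R\vee1)$. If $\alpha$ is fixed and the relevant bound tends to zero, then $R\ge V\ge\alpha p_0/2$ with probability tending to one. Hence $|\mathrm{FDP}-\mathrm{AFDP}|$ is $O_{\mathbb P}$ of the same bound.

## 4. Lower Bounds

Fix $\alpha\in(0,1)$ and any sequence of design laws satisfying Condition 2. Take all $c_{0j}$ equal. A test $\varphi$ is a function of $\mathbf Z$ and one response column, and its value in $[0,1]$ is the rejection probability. It may depend on $\delta$, $K$, $p$ and the design law.

A sequence of tests is *efficient* if, under i.i.d. $N(0,1)$ errors independent of $\mathbf Z$,

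$$
\inf_\theta\big[\mathbb E_\theta\varphi-\mathbb P\{\chi_q^2(\lambda)>z_\alpha\}\big]\ge-o(1),\tag{4.1}
$$

where $\lambda$ is the noncentrality at $\theta$. Our test is efficient by Theorem 1(ii).

In this section we assume $q=o(n)$ and $K>\mathbb E|\gamma_1|^{2+\delta}$. The constant $c>0$ depends only on $(\alpha,\delta,K,A_0)$.

**Theorem 3.** *For every efficient sequence of tests and all large $n$, there is a null law satisfying Condition 1 under which*

$$
|\mathbb E\varphi-\alpha|\ge c\,n^{-\delta}q^{-1/2}.
$$

The laws in the proof have skewness that depends on the covariates. This cannot be avoided for every $\mathbf C$, because permutation tests that all slopes vanish are exact when the errors are independent of the design. The example in part (ii) below is independent of the design, and it applies even to exact tests.

**Theorem 4.** *Apply an efficient test to each of $p$ null responses, with independent randomization. The following hold for all large $n$.*

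*(i) If $1/p\le\kappa_n\to0$, then some law satisfying Condition 1 has $\kappa\le\kappa_n$ and*

$$
\mathbb E|V/p-\alpha|\ge c\,(\kappa_n^{1/2}+n^{-\delta}q^{-1/2}).
$$

*(ii) If $\delta\ge1$, then some law satisfying Condition 1, with pairwise uncorrelated errors that are independent of the design, has*

$$
\mathbb E|V/p-\alpha|\ge c\,n^{-\delta}.
$$

In the example for (ii), a row is occasionally skewed in the same direction for all responses. This creates no correlation. Nevertheless, two such rows shift the rejection probabilities of all responses together.

## 5. Discussions

Theorems 1 and 3 determine the minimax size error up to logarithms. Theorems 2 and 4 do the same for the fraction of rejected nulls when $\delta\ge1$ or $q$ is bounded. For $\delta<1$ and growing $q$, our upper and lower bounds on the second term differ by a further factor $q^{1/2}$. We have not closed this gap, nor determined the logarithmic factors.

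The test is a theoretical construction. It is randomized, the exponent $a$ is not optimized, and we make no claim about moderate sample sizes. Its $p$-values have resolution of order $1/\log n$. The power guarantee therefore concerns fixed levels, just as (1.1) concerns fixed thresholds, and it does not cover the vanishing thresholds of very sparse problems. Finally, Theorem 4 does not cover procedures that pool information across responses.

## Supplementary Materials

### S1. Conventions

By invariance, take $\Sigma_Z=I$ and, in Sections S1–S4, $\sigma_j=1$. Throughout, $n$ is large. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-r})$ for every $r$, uniformly over the model and any indices involved. Polynomially many such events may be intersected. A quantity that is $O(n^{-r})$ for every $r$ is *negligible*.

We write $X\prec y$ if $|X|\le\ell^cy$ w.o.p., where $c$ is absolute and does not depend on $a$. We take $a$ so large that the finitely many bounds $\ell^cN^{-1/2}$ below are at most $1/(2J^2)$. For numbers, $x\lesssim y$ means $x\le\ell^{C_\delta}y$.

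For $m$ i.i.d. isotropic sub-Gaussian vectors in $\mathbb R^s$ and $s+u\le m$, the Gram matrix satisfies

$$
\|G-I\|\le C\{(s+u)/m\}^{1/2}\quad\text{with probability at least }1-2e^{-u},\tag{S.1}
$$

where $C$ depends on $A_0$ (Vershynin, 2012, Theorem 5.39). In Sections S2–S4 we have $m\ge n/(3N)$ and $(d+1)/m\le3N^{-3}$. Hence $\|G_b-I\|\le1/N$ w.o.p. for every block, also after one summand is removed.

### S2. Analysis of the blocks

Call the pilot *good* for a response if $\|G_0-I\|\le1/N$ and $|\widehat\sigma^2-1|\le1/N$.

**Lemma 1.** *For each response, the pilot is good w.o.p.*

*Proof.* In a block with error vector $\epsilon$ and hat matrix $\Pi_b$, we have $ms_b^2=\|\epsilon\|^2-\epsilon^{\mathrm T}\Pi_b\epsilon$. The last term has mean at most $d+1=o(m/N)$.

The inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum X_i|^r\le2\sum\mathbb E|X_i|^r$ for independent centered variables and $1\le r\le2$. With $r=1+\min(\delta,2)/2$, it gives $\|\epsilon\|^2/m-1=o_{\mathbb P}(1/N)$. Thus each pilot block has $|s_b^2-1|\le1/N$ with probability at least $3/4$. The median fails with probability at most $e^{-J^2/8}$. $\square$

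Condition on a good pilot, and put $B=\Omega\mathbf C$, so that $BG_0^{-1}B^{\mathrm T}=I$. For a main block with error vector $\epsilon$, define

$$
a_i=m^{-1/2}\widehat\sigma^{-1}BG_b^{-1}Z_i\,\mathbb I(G_b\succeq G_0/2),\qquad \zeta=\sum_ia_i\epsilon_i.
$$

Then $\mathbb E(\zeta\mid\mathbf Z)=0$. The conditional covariance $\Gamma=\sum_ia_ia_i^{\mathrm T}$ always satisfies $\Gamma\preceq3I$, and $\|\Gamma-I\|\le C/N$ w.o.p.

Let $\mathcal K$ be the event that the block is retained and $\|\epsilon\|\le9\sqrt m$. This event does not depend on $\theta$. Set $\bar\zeta=\zeta\,\mathbb I(\mathcal K)$ and $e=\zeta-\bar\zeta$.

**Lemma 2.** *There is a number $\eta\lesssim n^{-\delta/2}$ such that the following hold, uniformly over good pilots.*

*(a) We have $\mathbb P(\mathcal K^c)\le\eta$, and w.o.p. retention implies $\mathcal K$.*

*(b) We have $\|\bar\zeta\|\le n$, and $\langle u,\bar\zeta\rangle\prec1$ for each fixed unit vector $u$.*

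*(c) For each fixed matrix $H$, $\mathbb E\|He\|\le\eta\|H\|_F$. Also, $\|\mathbb E\bar\zeta\|\le\eta$ and $\|\mathbb E\bar\zeta\bar\zeta^{\mathrm T}-I\|\le C/N$.*

*(d) If the errors are independent of the design, then $\|\mathbb E(\bar\zeta\mid\mathbf Z)\|\le\eta$.*

*Proof.* Let $G_{b,-i}=G_b-Z_iZ_i^{\mathrm T}/m$, which is independent of $Z_i$. The Sherman–Morrison formula gives $|u^{\mathrm T}BG_b^{-1}Z_i|\le|u^{\mathrm T}BG_{b,-i}^{-1}Z_i|$. Also, $\|Z_i\|^2\le(d+1)A_0^2\ell^2$ w.o.p. Therefore, by Condition 2, w.o.p.

$$
\max_i|\langle u,a_i\rangle|\le C\ell m^{-1/2},\qquad\max_i(\Pi_b)_{ii}\le1/N.\tag{S.2}
$$

Put $\tau=\sqrt m/\ell$ and $O=\{i:|\epsilon_i|>\tau\}$. Write $\epsilon=\epsilon'+\epsilon''$, where $\epsilon''$ is the part supported on $O$. Since $\mathbb P(|O|\ge k)\le(mK\tau^{-2-\delta})^k$, we have $\mathbb P(O\ne\emptyset)\lesssim n^{-\delta/2}$ and $|O|\le\ell$ w.o.p. Bernstein's inequality gives, w.o.p.,

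$$
\|\epsilon'\|^2\le2m,\qquad\Big|\sum_i\langle u,a_i\rangle\epsilon_i'\Big|\le2\ell^2.\tag{S.3}
$$

In the first sum, the terms are at most $\tau^2$ and the total variance is at most $m\tau^2$. For the second, condition on a design satisfying (S.2). The terms are bounded by $C$, the variance is at most $3$, and the absolute mean is at most $\sqrt{3m}/\tau$.

If $O$ is empty, (S.1) and (S.3) imply $\mathcal K$ w.o.p. If the block is retained, then w.o.p. $\|(I-\Pi_b)\epsilon''\|\le(3+\sqrt2)\sqrt m$. By (S.2), $\|\Pi_b\epsilon''\|^2\le(|O|/N)\|\epsilon''\|^2\le\|\epsilon''\|^2/2$. Hence $\|\epsilon''\|\le7\sqrt m$ and $\|\epsilon\|\le9\sqrt m$. This proves (a).

By (S.2), (S.3) and $|O|\le\ell$, w.o.p.

$$
|\langle u,\zeta\rangle|\le2\ell^2+C\ell^{3/2}m^{-1/2}\|\epsilon''\|.
$$

Together with $\|\zeta\|\le\sqrt3\|\epsilon\|$, this proves (b). It also shows that, w.o.p.,

$$
\langle u,e\rangle^2\le C\ell^4\,\mathbb I(O\ne\emptyset)+C\ell^3\|\epsilon''\|^2/m.
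$$

The exceptional event contributes negligibly to the expectation, by Hölder's inequality and $\mathbb E\|\epsilon\|^{2+\delta}\le Km^{1+\delta/2}$. Since $\mathbb E\|\epsilon''\|^2\le mK\tau^{-\delta}$, we get $\mathbb Eee^{\mathrm T}\preceq\eta I$. Consequently,

$$
\mathbb E\|He\|\le\{\mathbb P(\mathcal K^c)\,\mathbb E\|He\|^2\}^{1/2}\le\eta\|H\|_F.
$$

The rest of (c) follows from $\mathbb E\bar\zeta=-\mathbb Ee$, with $H=u^{\mathrm T}$, and from $\mathbb E\bar\zeta\bar\zeta^{\mathrm T}=\mathbb E\Gamma-\mathbb Eee^{\mathrm T}$.

For (d), fix the design and a unit vector $u$. If $e\ne0$, then $O\ne\emptyset$ or $\|\epsilon'\|^2>2m$. The second event contributes negligibly to $\mathbb E(|\langle u,e\rangle|\mid\mathbf Z)$, by Cauchy–Schwarz. The first contributes at most

$$
\sum_i\big\{\sqrt3\,\mathbb P(i\in O)+|\langle u,a_i\rangle|\,\mathbb E|\epsilon_i''|\big\}\le\sqrt3K(m\tau^{-2-\delta}+\sqrt m\,\tau^{-1-\delta})\lesssim n^{-\delta/2}.\qquad\square
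$$

### S3. Proof of Proposition 1

Condition on a good pilot. Under the null, Lemma 2(a) shows that $\xi_b=N^{-1/2}\bar\zeta_b$ for all $b$ w.o.p. In this section we take this identity as the definition of $\xi_b$. All variables below are then bounded by a fixed power of $n$.

We use the following consequence of Azuma's inequality. If $X_1,\ldots,X_N$ are adapted and polynomially bounded, and $y\in[1/N,1]$, then

$$
X_b\prec y\ \text{ and }\ \mathbb E(X_b\mid\text{past})\prec yN^{-1/2}\quad\Longrightarrow\quad\max_b\Big|\sum_{b'\le b}X_{b'}\Big|\prec yN^{1/2}.\tag{S.4}
$$

Indeed, truncation at $\ell^cy$ changes $X_b$ negligibly in $L^1$. It thus changes the conditional mean by at most $1/n$ w.o.p., and Azuma's inequality applies to the centered truncated variables.

Let $\mathcal L=\partial_t+\partial_\rho+2\rho D^2$ and $\Delta Q_b=Q_b-Q_{b-1}$.

**Lemma 3.** *Start (2.1) at $Q_0=0$ and any fixed $S_0$ with $\|S_0\|^2\le\ell q$. Suppose the partial derivatives of $F$ of orders one to three are bounded by $\ell^c(1+\rho)^4$. Then, uniformly in $b$,*

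$$
F(\omega_b)-F(\omega_0)-\sum_{b'\le b}\big\{DF(\omega_{b'-1})\Delta Q_{b'}+N^{-1}\mathcal LF(\omega_{b'-1})\big\}\prec N^{-1/2}.
$$

*Proof.* By Lemma 2 and (S.4), each coordinate of $\xi_b$ is $\prec N^{-1/2}$, and each coordinate of $S_b-S_0$ is $\prec1$. Thus $\rho_b\prec1$ and $\|\xi_b\|^2/q\prec1/N$. Conditioning on $S_{b-1}$ gives $\Delta Q_b\prec N^{-1/2}$.

Since $\rho_b-\rho_{b-1}=q^{-1/2}\Delta Q_b+\|\xi_b\|^2/q$, Taylor's formula shows that the $b$th increment of the expression in the lemma is

$$
\partial_\rho F(\omega_{b-1})\Big(\frac{\|\xi_b\|^2}q-\frac1N\Big)+\frac12D^2F(\omega_{b-1})\Big\{(\Delta Q_b)^2-\frac{4\rho_{b-1}}N\Big\}
$$

plus a remainder $\prec N^{-3/2}$. The displayed term is $\prec1/N$, and its conditional mean is $\prec N^{-2}$ by Lemma 2(c). Apply (S.4). $\square$

We next check that the lemma applies to $U_k$. Let $F_y$ be the function (2.2) with $g_k(x)$ replaced by $e^{\mathrm iyx}$. Gaussian integration gives

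$$
F_y(t,x,\rho)=\exp\Big\{\mathrm iyx+\rho\psi(1-t)+\int_0^{1-t}\psi(s)\,ds\Big\},\qquad\psi(s)=\frac{-2y^2s}{1-2\mathrm iys/\sqrt q}.
$$

Because $\psi'=2(\mathrm iy+q^{-1/2}\psi)^2$, we have $\mathcal LF_y=0$. Also, $|F_y|\le1$, and the denominator of $\psi$ has modulus at least one. Hence the derivatives of orders one to four are at most $C|y|(1+|y|)^C(1+\rho)^4$, with $C$ absolute. Moreover, $|DF_y|\le|y|$ and $|D^2F_y|\le y^2$. Now

$$
U_k=\frac12+\frac1\pi\int_0^\infty\operatorname{Im}(e^{-\mathrm iyx_k}F_y)\,e^{-y^2/(2J^2)}\,\frac{dy}y.
$$

It follows that $\mathcal LU_k=0$, that $|DU_k|+|D^2U_k|\le CJ^2$, and that Lemma 3 applies to both $U_k$ and $DU_k$.

Take $S_0=0$, fix $k$, and write $u_b=DU_k(\omega_b)$, $v_b=D^2U_k(\omega_b)$ and $H_b=H_{kb}$. We have $U_k(\omega_0)=k/J$ and $U_k(\omega_N)=g_k(Q_N)$. Lemma 3 yields

$$
g_k(Q_N)-\frac kJ-\frac2{\sqrt q}\sum_b\langle u_{b-1}S_{b-1},\xi_b\rangle\prec N^{-1/2}.\tag{S.5}
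$$

Applying $D$ to $\mathcal LU_k=0$ gives $\mathcal LDU_k=-2q^{-1/2}D^2U_k$. A second use of Lemma 3 shows that $u_b-\widehat u_b\prec N^{-1/2}$, where

$$
\widehat u_b=u_0+\sum_{b'\le b}v_{b'-1}\Big(\Delta Q_{b'}-\frac2{N\sqrt q}\Big).
$$

Expanding the product gives

$$
\widehat u_bS_b-\widehat u_{b-1}S_{b-1}-H_b\xi_b=(\widehat u_{b-1}-u_{b-1})\xi_b+\frac{2v_{b-1}}{\sqrt q}\Big\{\Big(\xi_b\xi_b^{\mathrm T}-\frac IN\Big)S_{b-1}-\frac{\xi_b}N\Big\}.
$$

Each coordinate of the right side is $\prec1/N$ and has conditional mean $\prec N^{-2}$. By (S.4) and $S_0=0$, each coordinate of

$$
E_b=u_bS_b-\sum_{b'\le b}H_{b'}\xi_{b'}
$$

is $\prec N^{-1/2}$. Thus $\|E_b\|\prec(q/N)^{1/2}$.

The variables $q^{-1/2}\langle E_{b-1},\xi_b\rangle$ are therefore $\prec1/N$, with conditional means $\prec N^{-2}$. Their sum is $\prec N^{-1/2}$ by (S.4). Combining this with (S.5) proves the proposition. $\square$

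### S4. Proofs of Theorems 1 and 2

By (2.4),

$$
\mathbb P(P\le k/J\mid\text{data})-k/J=(1-1/J)(\widetilde M_k-k/J),\tag{S.6}
$$

with linear interpolation between grid points. Given a good pilot, let $\bar M_k$ be (2.3) computed from $N^{-1/2}\bar\zeta_b$, and define $S_b$ and $H_b$ in the same way. Under the null, $\widetilde M_k=\bar M_k$ w.o.p. Both are polynomially bounded, so their $L^1$ distance is negligible. Bad pilots also contribute negligibly to each response's rejection probability. By Lemma 2 and Section S3,

$$
\mathbb E\langle u,S_b\rangle^2\le(3+N\eta^2)\|u\|^2\le4\|u\|^2,\qquad\mathbb E\|H_b\|_F^2\lesssim q.\tag{S.7}
$$

*Proof of Theorem 1(i).* Let $\beta=\mathbb E\bar\zeta_b$. For $b<b'$, the variables $H_b$, $\bar\zeta_b$ and $\bar\zeta_{b'}$ are independent given the pilot. Hence

$$
\mathbb E\bar M_k-\frac kJ=\frac2{N\sqrt q}\sum_{b<b'}\beta^{\mathrm T}(\mathbb EH_b)\beta.
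$$

By (2.3) and (S.7), each summand has modulus at most $CJ^2\|\beta\|^2\le CJ^2\eta^2$. The absolute bias is therefore $\lesssim n^{-\delta}q^{-1/2}$. Taking expectations in (2.4) proves the claim. $\square$

*Proof of Theorem 1(ii).* Consider any sequence of models, parameters and good pilots. Pass to a subsequence on which $q$ and $\lambda/\sqrt q$ have limits, possibly infinite. With probability at least $1-N\eta\to1$, the actual block statistics are

$$
\xi_b=N^{-1/2}\bar\zeta_b+\mu/N,\qquad\mu=(mN)^{1/2}\widehat\sigma^{-1}\Omega(\mathbf C\theta-c_0),
$$

where $\|\mu\|^2=\lambda\{1+o(1)\}$. Marking quantities computed from $N^{-1/2}\bar\zeta_b$ by a superscript zero, we then have

$$
Q_N=Q_N^0+(1-1/N)\,q^{-1/2}\big(2\langle\mu,S_N^0\rangle+\|\mu\|^2\big).\tag{S.8}
$$

Suppose first that $\lambda/\sqrt q$ is bounded. The variable $Q_N^0+2q^{-1/2}\langle\mu,S_N^0\rangle$ is the endpoint of the process in Lemma 3 with $S_0=\mu$. Apply that lemma to $F_y$ and take expectations. The sum involving $DF_y$ has mean $o(1)$, since $\|\beta\|\le\eta$. So the characteristic function of the endpoint is $F_y(0,0,\|\mu\|^2/q)+o(1)$. The leading term is the characteristic function of $(\|\mu+\gamma\|^2-\|\mu\|^2-q)/\sqrt q$. By (S.7) and (S.8), $Q_N$ has the same continuous limit law as $\{\chi_q^2(\lambda)-q\}/\sqrt q$.

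If $\lambda/\sqrt q\to\infty$, both variables tend to infinity in probability, because $Q_N^0=O_{\mathbb P}(1)$ and $\langle\mu,S_N^0\rangle=O_{\mathbb P}(\|\mu\|)$.

Finally, $x_k$ is the upper $(k/J)$-quantile of $Q^\circ$ plus an independent $N(0,J^{-2})$ variable. Thus $x_k-(z_\alpha-q)/\sqrt q\to0$ whenever $k/J\to\alpha$. The bound $|\widetilde M_k-g_k(Q_N)|\le1/(2J^2)$ holds for all data, so (S.6) completes the proof. $\square$

*Proof of Theorem 2(i).* The independent randomization contributes at most $p_0^{-1/2}\le\kappa^{1/2}$. Condition on all pilot rows, and restrict the sums below to null responses with a good pilot. By (S.6), and since $N\lesssim1$, it suffices to bound in $L^1$, for each $k$ and $b<b'$,

$$
\frac1{p_0\sqrt q}\sum_j\bar\zeta_j'^{\,\mathrm T}H_j\bar\zeta_j=\frac1{p_0\sqrt q}\sum_j\big(\zeta_j'^{\,\mathrm T}H_j\bar\zeta_j-e_j'^{\,\mathrm T}H_j\zeta_j+e_j'^{\,\mathrm T}H_je_j\big).\tag{S.9}
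$$

Here unprimed vectors come from block $b$, primed vectors come from block $b'$, and $H_j$ is the matrix $H_{kb}$ of response $j$.

Condition 1(ii) gives $\|\mathbb E\zeta_j\zeta_{j'}^{\mathrm T}\|\le3|r_{jj'}|$. For vectors $y_j$ that are jointly independent of the block, it follows that

$$
\mathbb E\Big(\sum_j\langle y_j,\zeta_j\rangle\Big)^2\le3p_0^2\kappa\max_j\mathbb E\|y_j\|^2.
$$

Use this for block $b'$ with $y_j=H_j\bar\zeta_j$, and for block $b$ with $y_j=H_je_j'$. In both cases, $\mathbb E\|y_j\|^2\le3\mathbb E\|H_j\|_F^2\lesssim q$. The first two terms in (S.9) thus contribute $\lesssim\kappa^{1/2}$.

For the last term, two uses of Lemma 2(c) give

$$
\mathbb E|e_j'^{\,\mathrm T}H_je_j|\le\eta\,\mathbb E\|H_je_j\|\le\eta^2\,\mathbb E\|H_j\|_F\lesssim n^{-\delta}\sqrt q.\qquad\square
$$

*Proof of Theorem 2(ii).* Given $\mathbf Z$, the decisions are independent, so $\mathbb E|V-\mathbb E(V\mid\mathbf Z)|\le p_0^{1/2}$. For one response with a good pilot, put $\beta_b=\mathbb E(\bar\zeta_b\mid\mathbf Z)$. Conditionally on the pilot,

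$$
\mathbb E\big|\mathbb E(\bar M_k\mid\mathbf Z)-k/J\big|\le\frac2{N\sqrt q}\sum_{b<b'}\mathbb E|\beta_{b'}^{\mathrm T}H_b\beta_b|.
$$

The pair $(\beta_b,\beta_{b'})$ is independent of $S_{b-1}$, and both norms are at most $\eta$ by Lemma 2(d). By (2.3) and (S.7), each summand is at most $CJ^2\eta^2$. Now use (S.6). $\square$

### S5. Proofs of Theorems 3 and 4

We may normalize $\mathbf C\mathbf C^{\mathrm T}=I$. Then $W_i=\mathbf CZ_i$ is isotropic and sub-Gaussian. Fix a null parameter $\theta_0$, and view $\varphi$ as a function of $\mathbf Z$ and $\epsilon=Y-\mathbf Z\theta_0\in\mathbb R^n$. Let $\mathbb E_0$ denote expectation under independent standard Gaussian errors.

It suffices to treat the case $\mathbb E_0\varphi\to\alpha$. Along any subsequence where $|\mathbb E_0\varphi-\alpha|$ stays away from zero, independent Gaussian errors already prove all the claims.

Define two symmetric matrices with zero diagonal by

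$$
A_{ii'}=\frac{\langle W_i,W_{i'}\rangle}{n\sqrt q},\qquad\Lambda_{ii'}=\mathbb E_0(\varphi\,\epsilon_i\epsilon_{i'}\mid\mathbf Z),\qquad i\ne i'.
$$

Condition 2 gives

$$
\mathbb E\|A\|_F^2\le1,\qquad\mathbb EA_{ii'}^4\le Cn^{-4},\qquad\mathbb E\|W_i\|^8\le Cq^4.\tag{S.10}
$$

Bessel's inequality gives $\|\Lambda\|_F\le1$.

**Lemma 4.** *We have $\mathbb E_0(\varphi\mid\mathbf Z)\to\alpha$ in probability. There is $c_\alpha>0$, depending only on $\alpha$, such that $\mathbb E\langle\Lambda,A\rangle\ge c_\alpha-o(1)$.*

*Proof.* Let $\mathbf W$ have rows $W_i^{\mathrm T}$, and let $\Pi$ be a rank-$q$ orthogonal projection whose range contains the columns of $\mathbf W$. By (S.1),

$$
\|\mathbf W\mathbf W^{\mathrm T}/n-\Pi\|_F=o_{\mathbb P}(\sqrt q).\tag{S.11}
$$

Put the prior $\theta=\theta_0+n^{-1/2}q^{-1/4}\mathbf C^{\mathrm T}\gamma$ on the Gaussian model. Given $\mathbf Z$, the law of $\epsilon$ becomes $N(0,I+q^{-1/2}\mathbf W\mathbf W^{\mathrm T}/n)$. By (S.11) and Pinsker's inequality, this is within $o_{\mathbb P}(1)$ in total variation of $N(0,I+q^{-1/2}\Pi)$.

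The likelihood ratio of the latter law to $N(0,I)$ is

$$
L=k_q\exp\Big(\frac{\epsilon^{\mathrm T}\Pi\epsilon-z_\alpha}{2+2\sqrt q}\Big),\qquad\log k_q=\frac{z_\alpha}{2+2\sqrt q}-\frac q2\log(1+q^{-1/2})=O(1).
$$

The test $\varphi^\circ=\mathbb I(\epsilon^{\mathrm T}\Pi\epsilon>z_\alpha)$ has size $\alpha$. Its power against this law is $\mathbb P\{(1+q^{-1/2})\chi_q^2>z_\alpha\}$, which equals the prior average of $\mathbb P\{\chi_q^2(\lambda)>z_\alpha\}$. Hence (4.1) gives

$$
\mathbb E_0\big(|\varphi^\circ-\varphi|\,|L-k_q|\big)=\mathbb E_0(\varphi^\circ-\varphi)(L-k_q)\le o(1).
$$

Since $\sup_q\mathbb P(|\chi_q^2-z_\alpha|\le u\sqrt q)\to0$ as $u\to0$, we obtain $\mathbb E_0|\varphi-\varphi^\circ|\to0$. This proves the first claim.

By (S.11) and $\mathbb E\sum_i\|W_i\|^4/(n^2q)\le Cq/n$, we have $\|A-\Pi/\sqrt q\|_F=o_{\mathbb P}(1)$. So the two centered quadratic forms $\epsilon^{\mathrm T}A\epsilon$ and $(\epsilon^{\mathrm T}\Pi\epsilon-q)/\sqrt q$ differ by $o_{\mathbb P}(1)$. Both are bounded in $L^2$. Therefore,

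$$
\mathbb E\langle\Lambda,A\rangle=\mathbb E_0(\varphi\,\epsilon^{\mathrm T}A\epsilon)=q^{-1/2}\,\mathbb E\{(\chi_q^2-q)\,\mathbb I(\chi_q^2>z_\alpha)\}+o(1).
$$

The leading term is positive for each $q$ and has a positive limit as $q\to\infty$. $\square$

We now introduce the skewed laws. Let $f$ be bounded and odd, with $\mathbb E\gamma_1f(\gamma_1)=1$. Rescaled truncations of the identity make $\mathbb E\{f(\gamma_1)-\gamma_1\}^2$ as small as desired. Let $T=L_1\sqrt n$, $0<w\le1/4$ and $h=2wT$, and suppose $h\|f\|_\infty\le1/2$. With $\mathsf d_x$ denoting a point mass, define

$$
\nu_0=(1-2w)\,d\Phi+w(\mathsf d_{-T}+\mathsf d_T),\qquad\dot\nu=hf\,d\Phi+w(\mathsf d_{-T}-\mathsf d_T),\qquad\nu_t=\nu_0+t\dot\nu.
$$

For $|t|\le1$, $\nu_t$ is a probability law with mean $t(h-2wT)=0$. The law of the absolute value does not depend on $t$. The variance is at least one, and the absolute moment of order $2+\delta$ is at most $\mathbb E|\gamma_1|^{2+\delta}+2wT^{2+\delta}$.

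For $i\ne i'$, let $\Xi_{ii'}(\varphi)$ be the integral of $\varphi$ against $\dot\nu$ in coordinates $i,i'$ and against $d\Phi$ in the others, with $\mathbf Z$ fixed. Set $\Xi_{ii}=0$.

**Lemma 5.** *One can choose $f$ and $L_1\ge1$, depending only on $\alpha$, so that $\|\Xi(\varphi)\|_F\le2h^2$ for every $[0,1]$-valued $\varphi$. For the test under consideration and large $n$, we also have $\mathbb E\langle\Xi(\varphi),A\rangle\ge c_\alpha h^2/2$.*

*Proof.* Expand both factors $\dot\nu$ in $\Xi/h^2$. The term without atoms has entries $\mathbb E_0\{\varphi f(\epsilon_i)f(\epsilon_{i'})\mid\mathbf Z\}$. Products of centered functions over distinct pairs $i<i'$ are orthogonal. By Bessel's inequality, this term is within $C\|f-\mathrm{id}\|_{L^2(\Phi)}$ of $\Lambda$ in Frobenius norm.

Applying Bessel's inequality in each row, the terms with one atomic factor have norm at most $C\sqrt n\,w/h\le C/L_1$. The term with two atomic factors has norm at most $2n(w/h)^2\le1/L_1^2$. We can thus arrange that $\|\Xi/h^2-\Lambda\|_F\le\min(1,c_\alpha/4)$. Now use Lemma 4 and (S.10). $\square$

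Fix $c_1>0$ with $2c_1\le K-\mathbb E|\gamma_1|^{2+\delta}$ and $4c_1\|f\|_\infty\le1$.

*Proof of Theorem 3.* Take $w=c_1T^{-2-\delta}$. Then $nw\asymp n^{-\delta/2}$ and $nh^2\asymp n^{-\delta}$. For $v\in\mathbb R^q$ and a constant $L_2$, put $t_i=\sin(\langle v,W_i\rangle/L_2)$. For $|r|\le1$, let $\epsilon_i$ have conditional law $\nu_{rt_i}$ given $Z_i$. Each such model satisfies Condition 1. Its rejection probability is a polynomial $\sum_k\Psi_k(v)r^k$. Let $\mathcal E$ be the supremum of the absolute size error over $v$ and $r$.

We first bound $\Psi_2$ from above. The function $d\dot\nu/d\nu_0$ is centered under $\nu_0$, and its second moment is at most $C(h^2+w)\le Cw$. By orthogonality, $|\Psi_k(v)|\le(Cnw)^{k/2}$. For a sufficiently large fixed $k_0$, the terms of degree above $k_0$ therefore sum to $O(n^{-\delta-1})$. All norms on polynomials of degree at most $k_0$ are equivalent, so

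$$
|\Psi_2(v)|\le C(\mathcal E+n^{-\delta-1}).\tag{S.12}
$$

Next, $\Psi_2(v)=\frac12\mathbb E\sum_{i\ne i'}t_it_{i'}\Xi'_{ii'}$, where $\Xi'$ is defined like $\Xi(\varphi)$ but with $\nu_0$ in the other coordinates. Let $\widetilde\varphi$ be the average of $\varphi$ when each coordinate is independently replaced, with probability $2w$, by a uniform choice of $\pm T$. Since $\dot\nu$ has total mass zero, $\Xi'=(1-2w)^{-2}\Xi(\widetilde\varphi)$. The function $\widetilde\varphi$ is a mixture of $\varphi$ and another $[0,1]$-valued function, the latter having weight at most $2nw$. By Lemma 5, $\|\Xi'-\Xi(\varphi)\|_F=o(h^2)$, uniformly in $\mathbf Z$.

Now average over $v\sim N(0,I/q)$. We get $\mathbb E_v(t_it_{i'})=e^{-s}\sinh y$, where

$$
s=\frac{\|W_i\|^2+\|W_{i'}\|^2}{2qL_2^2},\qquad y=\frac{\langle W_i,W_{i'}\rangle}{qL_2^2}=\frac{nA_{ii'}}{L_2^2\sqrt q}.
$$

Since $|y|\le s$, we have $1-s\le e^{-s}(\sinh y)/y\le1$. Thus $\mathbb E_v(t_it_{i'})=n\widetilde A_{ii'}/(L_2^2\sqrt q)$ with $|\widetilde A_{ii'}-A_{ii'}|\le s|A_{ii'}|$. Setting $\widetilde A_{ii}=0$, we obtain $\mathbb E\|\widetilde A-A\|_F^2\le C/L_2^4$ from (S.10). For a large constant $L_2$, Lemma 5 gives

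$$
\mathbb E_v\Psi_2(v)=\frac n{2L_2^2\sqrt q}\,\mathbb E\langle\Xi',\widetilde A\rangle\ge\frac{c_\alpha nh^2}{8L_2^2\sqrt q}.
$$

Together with (S.12) and $q\le n$, this yields $\mathcal E\ge cn^{-\delta}q^{-1/2}$. $\square$

*Proof of Theorem 4(i).* It suffices to obtain each term from a separate law. Use the law of Theorem 3 for every response, with conditional independence given $\mathbf Z$. Then $\kappa=1/p$, and Jensen's inequality gives the term $n^{-\delta}q^{-1/2}$.

If $\kappa_n<2/p$, take independent Gaussian errors. Given $\mathbf Z$, the count $V$ is binomial, and its success probability tends to $\alpha$ in probability by Lemma 4. Its mean absolute distance from any constant is then at least $c\sqrt p$ with probability tending to one. This gives the term $\kappa_n^{1/2}$.

If $\kappa_n\ge2/p$, give $s=\lfloor p\sqrt{\kappa_n}\rfloor$ responses the errors $(X_i+X_{ij})/\sqrt2$, and give the others the errors $X_{ij}$. Here all $X_i$ and $X_{ij}$ are independent standard normals, independent of $\mathbf Z$. Then $\kappa\le\kappa_n$.

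Let $\varphi^*$ be the rejection probability of one of the first $s$ responses, given $\mathbf Z$ and $X_1,\ldots,X_n$. Its coefficient on $X_iX_{i'}$ is $\Lambda_{ii'}/2$, so $\operatorname{Var}(\varphi^*\mid\mathbf Z)\ge\|\Lambda\|_F^2/8$. The mean absolute distance of a $[0,1]$-valued variable from any constant is at least its variance. Hence, by Jensen's inequality, (S.10) and Lemma 4,

$$
\mathbb E|V/p-\alpha|\ge\frac s{8p}\,\mathbb E\|\Lambda\|_F^2\ge\frac s{8p}\big(\mathbb E\langle\Lambda,A\rangle\big)^2\ge c\,\kappa_n^{1/2}.\qquad\square
$$

*Proof of Theorem 4(ii).* Take $w=c_1nT^{-2-\delta}$, so that $h=2c_1L_1^{-1-\delta}n^{(1-\delta)/2}$. Because $\delta\ge1$, the requirement $h\|f\|_\infty\le1/2$ holds.

Generate the error rows independently of the design. With probability $1-1/n$, a row has i.i.d. $N(0,1)$ entries. Otherwise the row is *special*: it receives a uniform sign $t$ and has i.i.d. entries with law $\nu_t$. The entries are independent and centered given the type of the row, so they are uncorrelated. Their variance is at least one. Their absolute moment of order $2+\delta$ is at most $\mathbb E|\gamma_1|^{2+\delta}+2wT^{2+\delta}/n\le K$.

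With probability at least $1/8$, exactly two rows are special. Their positions $i,i'$ and signs $t,t'$ are uniform. Let $\Psi(t,t')$ be the common rejection probability given these variables and $\mathbf Z$. The average of $tt'\{\Psi(t,t')-\alpha\}$ over the signs equals $\Xi_{ii'}$. Jensen's inequality therefore gives

$$
\mathbb E|V/p-\alpha|\ge\frac1{8n^2}\,\mathbb E\sum_{i\ne i'}|\Xi_{ii'}|.
$$

Split $\langle\Xi,A\rangle$ according to whether $|A_{ii'}|\le L_3/n$. By Lemma 5, Cauchy–Schwarz and (S.10),

$$
\frac{c_\alpha h^2}2\le\frac{L_3}n\,\mathbb E\sum_{i\ne i'}|\Xi_{ii'}|+\frac{Ch^2}{L_3}.
$$

For a large constant $L_3$, the expected sum is at least $cnh^2$. Thus $\mathbb E|V/p-\alpha|\ge ch^2/n$, which is of order $n^{-\delta}$. $\square$
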